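# Learning from quantum data without independent copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical learner does not need independent examples: once the data are shuffled, training averages predict a held-out example. For quantum data, an efficient analogue is known for learners that measure one system at a time, non-adaptively. Fawzi, Kueng, Markham and Oufkir asked whether it extends to general learners. We show that $O(\varepsilon^{-2}\log^2(M/\varepsilon))$ systems, of any dimension and in an arbitrary entangled state, suffice to predict $M$ given observables on a held-out system to accuracy $\varepsilon$. Earlier bounds for general observables were polynomial in $M$ or in the dimension $d$. It follows that any learner that minimizes a risk or estimates expectation values from $k$ independent copies, by any collective measurement, has a counterpart that needs no independence and uses $\tilde O(k^2\log^2 d/\varepsilon^2)$ systems. Linearity cannot be dropped: for purity, the cost rises from $O(1)$ to at least $d$.

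---

Most guarantees in statistical learning assume independent and identically distributed (i.i.d.) examples. This is hard to justify when the examples come out of a quantum device. Devices drift, they retain memory between runs, and an untrusted device can entangle its outputs on purpose. One would like to know how much of quantum learning theory survives without the assumption.

The basic task is shadow tomography [1], in which the expectation values of $M$ given observables are estimated from the same data. It plays the role that uniform convergence plays classically, since it gives the risks of $M$ hypotheses at once. With i.i.d. copies of a $d$-dimensional state, collective measurements solve it with a number of copies polylogarithmic in $M$ and $d$ [1–3], and even independent of $d$ [4]. Learners that measure one copy at a time need $\tilde\Omega(\min\{M,d\})$ copies in the worst case [5].

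Fawzi, Kueng, Markham and Oufkir [6] formulated learning for arbitrarily correlated systems. They showed that an i.i.d. learner with non-adaptive single-copy measurements can be converted to this model with an overhead that is only polylogarithmic in $d$. This covers classical shadows [7]. For general learners their overhead is polynomial in $d$, hence exponential in the number of qubits. They left open whether this loss is avoidable or reflects an information-theoretic limit.

In this Letter we answer that question. We prove that shadow tomography of arbitrary observables needs no independence, with a sample size polylogarithmic in $M$ and independent of $d$. From this we obtain an efficient conversion of every learner whose goal is to minimize a risk or to estimate expectation values. We also show that no efficient conversion exists for general nonlinear properties.

The proof does not approximate the data by a mixture of i.i.d. states, which is impossible at these sample sizes. It enlarges the data set again and again, by maps that nearly preserve the relevant averages, until each observable can be measured on systems of its own. These maps need not be physical, but their composition with the final measurement is a valid measurement.

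*Exchangeable classical data.* Random variables are *exchangeable* if their joint law is invariant under permutations. Any data set becomes exchangeable when it is shuffled. For bits $x_1,\dots,x_n$, write $f_S$ for the frequency of ones on an index set $S$, and $f$ for the overall frequency. The following facts are standard [8].

**Lemma 1.** *Let $x_1,\dots,x_n$ be exchangeable bits, let $S,S'$ be fixed sets of at least $m$ indices, and let $w>0$. Then*

$$\Pr[\,|f_S-f_{S'}|>w\,]\le \frac1{mw^2},\qquad \Pr[\pm(f_S-f)>w]\le e^{-2mw^2}\quad\text{for either sign}.$$

A classical learner can therefore evaluate each of $M$ tests on half of the data. By a union bound, all the frequencies match those on the other half once the sample size is of order $\log M$. Independence plays no part. The argument does, however, evaluate all $M$ tests on the same examples, and incompatible quantum measurements do not allow this.

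*Exchangeable quantum data.* We call each copy of $\mathbb C^d$ a *site*. A state of several sites is *exchangeable* if it is invariant under their permutations. An *effect* is an operator $O$ with $0\le O\le \mathbb 1$. We use the model of Ref. [6].

**Definition 1.** A *protocol on $N$ sites* receives an unknown exchangeable state. It measures the first $N-1$ sites, obtains one of finitely many outcomes $c$, and computes a prediction from $c$. The prediction is judged against $\rho_c$, the state of the last site conditioned on $c$.

Exchangeability is no restriction on the source, since the learner can apply a uniformly random permutation and forget it. Conditioning is unavoidable even classically. For an equal mixture of $|0\rangle^{\otimes N}$ and $|1\rangle^{\otimes N}$, the learner sees only one branch and can describe only that one. On the input $\rho^{\otimes N}$ we have $\rho_c=\rho$, so the model contains the i.i.d. one.

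A de Finetti theorem is the usual route from exchangeable states to i.i.d. states. In trace norm such theorems need a number of sites polynomial in $d$, as antisymmetric states show [9]. Versions with logarithmic dependence on $d$ control only local measurements [6,10], which are too weak for shadow tomography [5]. Our main result avoids both restrictions.

**Theorem 1 (Main result).** *Let $O_1,\dots,O_M$ be effects on $\mathbb C^d$, and let $\varepsilon,\delta\in(0,\frac12]$. There is a protocol on*

$$N=O\!\left(\frac{\log(M/\varepsilon)\,\log(M/\varepsilon\delta)}{\varepsilon^2}\right)$$

*sites that outputs numbers $y_1,\dots,y_M$ such that, for every exchangeable input,*

$$\Pr\Big[\max_i\,|y_i-\operatorname{tr}O_i\rho_c|\le\varepsilon\Big]\ge1-\delta .$$

*The implied constant is universal. In particular, $N$ does not depend on $d$.*

We outline the proof here and give it in full in the Supplemental Material. By the minimax theorem, we may suppose that the input and the index $i$ on which we are examined come from a known prior. The averaged input state is exchangeable. Regarded as a Choi matrix, it defines a map from a small fraction of the sites to almost all of them. The index $i$ and the value to be predicted carry only $O(\log(M/\varepsilon))$ bits, and we use this to show that the map nearly preserves that value.

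We apply the map to many disjoint fractions in parallel and shuffle the outputs. The result is an exchangeable data set 64 times larger. Its averaged state defines a new and more accurate map, and we repeat. The errors form a geometric series, so the data set can be made as large as we wish at a bounded total error.

*General learners.* Theorem 1 also covers learners for infinite classes. In supervised learning, a site holds a quantum instance and its label. A classifier is a measurement $\{E_y\}$ on the instance, and its risk is the expectation of the effect $\sum_y(\mathbb 1-E_y)\otimes|y\rangle\langle y|$. A hypothesis class is thus a set of effects.

**Theorem 2.** *Let $d\ge2$, $k\ge1$, $\alpha\ge0$ and $\varepsilon,\delta\in(0,\frac12]$. In each case below, suppose that some measurement on $k$ sites meets the stated goal with probability at least $\frac12$ on every input $\rho^{\otimes k}$.*

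*(a) Risk minimization. Given nonempty sets of effects $\mathcal H\subseteq\mathcal L$, output $L\in\mathcal L$ with $\operatorname{tr}L\rho\le\inf_{H\in\mathcal H}\operatorname{tr}H\rho+\alpha$.*

*(b) Estimation. Given a nonempty set of effects $\mathcal W$, output $p:\mathcal W\to[0,1]$ with $\sup_{W\in\mathcal W}|p(W)-\operatorname{tr}W\rho|\le\alpha$.*

*Then a protocol on*

$$N=O\!\left(\varepsilon^{-2}\big(k\log d+\log(1/\varepsilon\delta)\big)^2\right)$$

*sites meets the same goal for $\rho_c$, with probability at least $1-\delta$, on every exchangeable input. Its error is $\alpha+\varepsilon$ in case (a) and $3\alpha+\varepsilon$ in case (b).*

Both goals are expressed through linear functions of the state. Ref. [6] allows any property that is robust to small changes in trace norm, and at that level of generality there is a limit. The purity $\operatorname{tr}\rho^2$ is such a property. Swap tests estimate it to constant accuracy from $O(1)$ independent copies.

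**Theorem 3.** *Let $\varepsilon<\frac14$. Suppose that a protocol on $N$ sites estimates $\operatorname{tr}\rho_c^2$ to within $\varepsilon$, with probability greater than $\frac12$, on every exchangeable input. Then $N\ge d$.*

*Discussion.* Theorems 2 and 3 together answer the question of Ref. [6]. An overhead polynomial in $d$ is necessary for some general learners, and it is unnecessary for all learners of risks and expectation values. To our knowledge, Theorem 1 is the first bound in this model that is polylogarithmic in both $M$ and $d$ for arbitrary observables.

The closest work in technique is the dimension-free i.i.d. protocol of Jeronimo, Huang and Liu [4]. We follow its plan of passing to a known prior by minimax and building a recovery-type measurement from the averaged state. We claim no improvement for i.i.d. inputs. In that setting the measurement guesses a member of an ensemble of product states. An entangled input has no such ensemble, and the repeated enlargement that replaces it is the new ingredient here.

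Our entropy estimate is a variant of the Lieb–Ruskai proof of strong subadditivity [11,12], with a test observable inserted as in Refs. [13,14]. The principle that unlimited copying amounts to measurement is due to Bae and Acín [15]. Li and Winter [16] used iterated recovery maps to construct symmetric extensions. Approximate joint measurement of a fixed number of almost commuting or macroscopic observables was studied by Hastings [17] and Ogata [18]. For other recent approaches to correlated quantum sources, see Refs. [19,20].

*Outlook.* Our results concern sample size only. The measurement comes from a minimax argument, we know no efficient implementation, and the constants are large. The lower bound $\Omega(\varepsilon^{-2}\log M)$, valid for large $d$ already in the i.i.d. case [1], leaves a gap of one factor of $\log M$ and logarithms of $1/\varepsilon$. We also do not know whether the dependence on $\log d$ in Theorem 2 is needed. Finally, Theorem 3 exploits the fact that the states consistent with a purity estimate form a non-convex set. It remains open whether Theorem 2 extends to every task for which these sets are convex.

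---

## Supplemental material: Proof of the main result

Logarithms are natural, and $D(\omega\|\sigma)=\operatorname{tr}\omega(\log\omega-\log\sigma)$. For an exchangeable state $\omega$, we write $\omega^{(r)}$ for its marginal on $r$ sites.

To *read* an effect $O$ on a set of sites means to measure $\{O,\mathbb 1-O\}$ on each of them and to record the frequency of the first outcome. On an exchangeable state the individual outcomes are exchangeable bits. Conditioned on any measurement of some of the sites, the others remain exchangeable.

Besides the minimax theorem and Hoeffding's inequalities [8], we use three known results.

**Lieb's triple matrix inequality** [11]. For positive definite $P,Q,R$,

$$\operatorname{tr}e^{\log P-\log Q+\log R}\le\int_0^\infty\operatorname{tr}\big[P(Q+s)^{-1}R\,(Q+s)^{-1}\big]\,ds. \tag{1}$$

**Gibbs variational principle.** For a state $\omega$ and a Hermitian $K$,

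$$\operatorname{tr}\omega(K-\log\omega)\le\log\operatorname{tr}e^K. \tag{2}$$

**Bound on the Holevo quantity** [21]. For an ensemble $\{p_\theta,\omega_\theta\}$ of at most $T$ states, with average $\sigma$,

$$\sum_\theta p_\theta D(\omega_\theta\|\sigma)\le\log T. \tag{3}$$

We first attach to a bipartite state a map that predicts one part from the other.

**Lemma 2 (Prediction map).** *Let $\sigma_{AB}$ be a positive definite state. For operators $X$ on $A$, define*

$$\Gamma(X)=\operatorname{tr}_A\big[(\mathcal D(X)\otimes\mathbb 1)\,\sigma_{AB}\big],\qquad \mathcal D(X)=\int_0^\infty(\sigma_A+s)^{-1}X(\sigma_A+s)^{-1}ds. \tag{4}$$

1. *Every tensor power $\Gamma^{\otimes b}$ is positive, preserves the trace, and preserves positive definiteness.*
2. *For every state $\omega_{AB}$ and every effect $Q$ on $B$,*

$$2\big(\operatorname{tr}Q\,\omega_B-\operatorname{tr}Q\,\Gamma(\omega_A)\big)^2\le D(\omega_{AB}\|\sigma_{AB})-D(\omega_A\|\sigma_A). \tag{5}$$

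The proof is in the next section. The map $\Gamma$ need not be completely positive. We only ever apply its tensor powers to all the quantum systems that remain, so all probabilities below are nonnegative.

We now use $\Gamma$ to enlarge a data set. To follow the average of an observable through the enlargement, we set aside the last $m$ sites and call them the *probe*. The learner never measures a probe. It is read only in the analysis.

**Lemma 3 (Enlargement).** *Let $J,m\ge1$ be integers and let $n=66Jm$. Let $\pi$ be a distribution on $\{1,\dots,M\}$, and let $\omega_1,\dots,\omega_M$ be positive definite exchangeable states of $n$ sites. There is a positive trace-preserving map $\Phi$ from $n-m$ sites to $64n$ sites, which has exchangeable outputs and preserves positive definiteness, with the following property.*

*Draw $i\sim\pi$, prepare $\omega_i$, and read $O_i$ on the probe, obtaining $t$. Apply $\Phi$ to the conditional state of the other sites. Read $O_i$ on any fixed set of at least $m$ output sites, obtaining $t'$. Then for every $w>0$,*

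$$\Pr[\,|t'-t|>3w\,]\le65\sqrt{\frac{h}{2J}}+\frac{131}{mw^2},\qquad h=\log\big(M(m+1)\big). \tag{6}$$

*Proof.* Let $\theta=(i,t)$, which takes at most $M(m+1)$ values. Let $p_\theta$ be its law, and let $\omega_\theta$ be the conditional state of the $n-m$ sites outside the probe. Put $\sigma=\sum_i\pi_i\omega_i$. Each $\omega_\theta$ is exchangeable, and $\sum_\theta p_\theta\omega_\theta=\sigma^{(n-m)}$. Define

$$\chi_j=\sum_\theta p_\theta\,D\big(\omega_\theta^{(jm)}\big\|\sigma^{(jm)}\big),\qquad 0\le j\le J .$$

We have $\chi_0=0$, and $\chi_J\le h$ by Eq. (3). Hence some $j<J$ satisfies

$$\chi_{j+1}-\chi_j\le h/J. \tag{7}$$

Let $A$ be a set of $jm$ sites and $B$ a disjoint set of $65Jm$ sites. If $j=0$, then $A$ is the trivial system. Let $\Gamma$ be the map (4) for the marginal $\sigma_{AB}$. Its outputs are exchangeable, because $\sigma_{AB}$ is invariant under permutations of $B$.

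The map $\Phi$ consists of three steps.

1. Keep 65 disjoint sets of $jm$ sites outside the probe, and discard the rest.
2. Apply $\Gamma^{\otimes65}$. This gives 65 output registers with $4225Jm$ sites in total.
3. Permute all these sites uniformly at random, and keep $4224Jm=64n$ of them.

Its outputs are exchangeable by step 3. The other structural properties follow from Lemma 2.

To prove Eq. (6), imagine reading $O_i$ on every site produced in step 2. This does not change the joint law of $(t,t')$, since step 3 only permutes and discards sites. For $a=1,\dots,65$, let $u_a$ be the frequency on register $a$, and let $v_a$ be the frequency on its first $m$ sites.

Since $\Gamma$ preserves the trace, the state of register $a$ given $\theta$ is $\Gamma(\omega_\theta^{(jm)})$. By Eq. (4), its marginal on the first $m$ sites is $\Gamma'(\omega_\theta^{(jm)})$, where $\Gamma'$ is the map (4) for the state $\sigma^{((j+1)m)}$.

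Let $Q_\theta$ be the effect on $m$ sites for the event that reading $O_i$ gives a value farther than $w$ from $t$. Apply Eq. (5) to $\Gamma'$, $\omega_\theta^{((j+1)m)}$ and $Q_\theta$. Averaging over $\theta$, and using the concavity of the square root and Eq. (7), gives

$$\Pr[\,|v_a-t|>w\,]\le\sum_\theta p_\theta\operatorname{tr}Q_\theta\,\omega_\theta^{(m)}+\sqrt{\frac h{2J}} .$$

The sum on the right is the probability that two disjoint sets of $m$ sites of the original state $\omega_i$ give readings more than $w$ apart. By Lemma 1 it is at most $1/(mw^2)$.

Lemma 1 also gives $\Pr[|u_a-v_a|>w]\le1/(mw^2)$, because each register is exchangeable. After the permutation, all the output bits are exchangeable and have overall frequency $u=\frac1{65}\sum_au_a$. Therefore $\Pr[|t'-u|>w]\le1/(mw^2)$.

If none of these $65+65+1$ events occurs, every $u_a$ lies within $2w$ of $t$. Then so does $u$, and $|t'-t|\le3w$. A union bound gives Eq. (6). ∎

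The output of Lemma 3 is again an admissible input, so we can iterate. For $w\in(0,1]$, fix

$$m_0=\lceil10^4/w^2\rceil,\quad h_0=\log\big(M(m_0+1)\big),\quad J_0=\lceil10^7h_0\rceil,\quad n_0=66J_0m_0. \tag{8}$$

**Lemma 4 (Joint measurement).** *There is a measurement on $n_0-m_0$ sites, with finitely many outcomes $y\in[0,1]^M$, with the following property. For every $i$ and every exchangeable state of $n_0$ sites, if the measurement is applied to the first $n_0-m_0$ sites and $t$ is the reading of $O_i$ on the last $m_0$, then*

$$\Pr[\,|y_i-t|>7w\,]\le\tfrac1{16}. \tag{9}$$

*Proof.* We first treat a known prior $\pi$ and known positive definite exchangeable states $\omega_1,\dots,\omega_M$. For $\ell\ge0$, set

$$m_\ell=8^\ell m_0,\qquad J_\ell=8^\ell J_0,\qquad n_\ell=66J_\ell m_\ell=64^\ell n_0,\qquad w_\ell=2^{-\ell}w .$$

Let $\ell_*$ be the least $\ell$ with $J_\ell\ge M$. It does not depend on the prior or on the states. Level $\ell$ has $n_\ell$ sites, the last $m_\ell$ of which form its probe.

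Start from $\omega_{i,0}=\omega_i$. For $\ell<\ell_*$, let $\Phi_\ell$ be the map given by Lemma 3 for $J_\ell$, $m_\ell$, $\pi$ and the states $\omega_{i,\ell}$, and put

$$\omega_{i,\ell+1}=\Phi_\ell\big(\operatorname{tr}_{\rm probe}\omega_{i,\ell}\big).$$

These states are again positive definite and exchangeable. At level $\ell_*$, choose $M$ disjoint sets of $m_{\ell_*}$ sites outside the probe. For each $i'$, read $O_{i'}$ on the $i'$-th set and call the result $y_{i'}$.

The composition of the maps $\Phi_\ell$ and the intervening partial traces is positive and trace preserving. Its adjoint is positive and unital, so it carries this last measurement to a measurement $E$ on the original $n_0-m_0$ sites. The measurement $E$ depends on the ensemble, but not on which $i$ is drawn.

To analyse $E$, draw $i\sim\pi$ and read $O_i$ on each probe before it is discarded. Call the results $t_0,\dots,t_{\ell_*}$. Each $\Phi_\ell$ acts on the conditional state of all remaining sites, so this defines a probability distribution for $(i,t_0,\dots,t_{\ell_*},y)$. Summing over the result on a probe is the same as tracing the probe out. By linearity, $(i,t_0,y)$ therefore has the law produced by $E$, and $(i,t_\ell,t_{\ell+1})$ has the law considered in Lemma 3.

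Since $h_0\ge\log8$, we have

$$\log\big(M(m_\ell+1)\big)\le h_0+\ell\log8\le2^\ell h_0 .$$

Eq. (6) then gives

$$\Pr[\,|t_{\ell+1}-t_\ell|>3w_\ell\,]\le2^{-\ell}\left(65\sqrt{\frac{h_0}{2J_0}}+\frac{131}{m_0w^2}\right).$$

At the last level, Lemma 1 gives $\Pr[|y_i-t_{\ell_*}|>w]\le1/(m_0w^2)$. As $\sum_\ell3w_\ell\le6w$, we conclude that

$$\Pr[\,|y_i-t_0|>7w\,]\le130\sqrt{\frac{h_0}{2J_0}}+\frac{263}{m_0w^2}\le0.0291+0.0263<\frac1{16}. \tag{10}$$

It remains to remove the prior. Consider a game in which one player chooses a measurement with outcomes in the fixed finite set $\{0,1/m_{\ell_*},\dots,1\}^M$. The other chooses a tuple $(\pi_i\omega_i)_{i\le M}$ of permutation-invariant positive semidefinite operators of total trace one. The payoff is the probability on the left of Eq. (10).

The payoff is bilinear, and both strategy sets are compact, convex and finite-dimensional. Its minimum over measurements is continuous in the tuple. By Eq. (10), this minimum is at most $1/16$ on the dense set of positive definite tuples, hence on all tuples. The minimax theorem gives a single measurement whose payoff is at most $1/16$ against every tuple. Tuples supported on one index give Eq. (9). ∎

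Lemma 4 holds for every exchangeable state, and so it continues to hold after conditioning on other sites. This lets us take medians even though the repetitions are not independent.

**Proof of Theorem 1.** Set $w=\varepsilon/9$ and use the parameters (8). Let $R$ be the least odd integer with

$$R\ge15\log\frac{18M}{\varepsilon\delta},$$

and let $N=Rn_0$. Since $m_0=O(\varepsilon^{-2})$ and $J_0=O(\log(M/\varepsilon))$, this $N$ has the stated order.

Divide the sites into $R$ consecutive groups of $n_0$, each with its own probe. The last site lies in a probe. Apply the measurement of Lemma 4 to every group, and let $c=(y^{(1)},\dots,y^{(R)})$ be the list of outcomes. Output the coordinatewise median $y$.

Fix $i$, and imagine reading $O_i$ on all the probes. Let $t^{(r)}$ be the reading on probe $r$, and let $z_i=\frac1R\sum_rt^{(r)}$. We bound two bad events.

First, condition on the outcomes and readings in groups $1,\dots,r-1$. The state of group $r$ is still exchangeable, so by Lemma 4 the event $|y_i^{(r)}-t^{(r)}|>7w$ has conditional probability at most $1/16$. By the Azuma–Hoeffding inequality, it occurs in at least $R/4$ groups with probability at most

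$$e^{-2(3/16)^2R}\le e^{-R/15}.$$

Second, suppose that $|t^{(r)}-z_i|>w$ for at least $R/4$ probes. Then some $\lceil R/8\rceil$ probes deviate in the same direction, so the frequency on their union differs from $z_i$ by more than $w$. The $Rm_0$ probe bits are exchangeable and have overall frequency $z_i$. By Lemma 1 and a union bound over sets of probes and signs, this has probability at most

$$2^{R+1}e^{-Rm_0w^2/4}\le e^{-R/15}.$$

Outside these two events, more than half of the $y_i^{(r)}$ lie within $8w$ of $z_i$, and so does their median. Hence the quantity $q_i(c)=\Pr[\,|y_i-z_i|>8w\mid c\,]$ satisfies

$$\mathbb E\,q_i(c)\le2e^{-R/15}. \tag{11}$$

Given $c$, the probe sites are exchangeable and include the last site. Thus $\mathbb E[z_i\mid c]=\operatorname{tr}O_i\rho_c$. Since $y_i,z_i\in[0,1]$,

$$|y_i-\operatorname{tr}O_i\rho_c|\le8w+q_i(c).$$

The imagined readings for different $i$ may be incompatible, but each $q_i$ is a function of $c$ alone, and the law of $c$ does not depend on $i$. Markov's inequality and Eq. (11) give

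$$\Pr\big[\max_iq_i(c)>w\big]\le\frac{2Me^{-R/15}}{w}\le\delta .$$

On the complementary event, all the errors are at most $9w=\varepsilon$. ∎

## Proofs of Lemmas 1 and 2 and of Theorems 2 and 3

**Proof of Lemma 1.** Conditioned on $f$, the bits indexed by $S$ are a sample without replacement from a population with mean $f$. The second inequality is Hoeffding's bound for such samples [8]. The variance of such a sample mean gives $\mathbb E(f_S-f)^2\le1/(4m)$, and the same holds for $S'$. Hence $\mathbb E(f_S-f_{S'})^2\le1/m$, and Markov's inequality gives the first claim. ∎

**Proof of Lemma 2.** The map $\mathcal D$ is completely positive and self-adjoint for the trace inner product. It satisfies $\mathcal D(\sigma_A)=\mathbb 1$ and $\mathcal D(\mathbb 1)=\sigma_A^{-1}$. Therefore

$$\operatorname{tr}\Gamma(X)=\operatorname{tr}\sigma_A\mathcal D(X)=\operatorname{tr}X .$$

Let $\mathcal T$ denote transposition on $A$. The map $\mathcal C(Y)=\operatorname{tr}_A[(Y^{\mathsf T}\otimes\mathbb 1)\sigma_{AB}]$ is completely positive, because its Choi matrix is $\sigma_{AB}$. Since $\Gamma=\mathcal C\circ\mathcal T\circ\mathcal D$, we have

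$$\Gamma^{\otimes b}=\mathcal C^{\otimes b}\circ\mathcal T^{\otimes b}\circ\mathcal D^{\otimes b}.$$

The middle factor is the full transposition on $A^{\otimes b}$, which is positive. So $\Gamma^{\otimes b}$ is positive. Moreover,

$$\Gamma(\mathbb 1)=\operatorname{tr}_A\big[\sigma_A^{-1/2}\sigma_{AB}\,\sigma_A^{-1/2}\big]>0 .$$

If $X\ge\eta\mathbb 1$ with $\eta>0$, then $\Gamma^{\otimes b}(X)\ge\eta\,\Gamma(\mathbb 1)^{\otimes b}>0$. This proves the first statement.

Both sides of Eq. (5) are continuous in $\omega_{AB}$, so we may assume $\omega_{AB}>0$. Let $\Delta$ denote the right-hand side. For real $\lambda$, put

$$K=\log\sigma_{AB}-\log(\sigma_A\otimes\mathbb 1)+\log\big(\omega_A\otimes e^{\lambda Q}\big).$$

Then $\operatorname{tr}\omega_{AB}(K-\log\omega_{AB})=\lambda\operatorname{tr}Q\,\omega_B-\Delta$. By Eqs. (2) and (1),

$$\lambda\operatorname{tr}Q\,\omega_B-\Delta\le\log\operatorname{tr}e^K\le\log\operatorname{tr}\big[\sigma_{AB}\big(\mathcal D(\omega_A)\otimes e^{\lambda Q}\big)\big]=\log\operatorname{tr}\big[\Gamma(\omega_A)e^{\lambda Q}\big].$$

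Now $\Gamma(\omega_A)$ is a state and $Q$ has spectrum in $[0,1]$. By Hoeffding's lemma, the last expression is at most $\lambda\operatorname{tr}Q\,\Gamma(\omega_A)+\lambda^2/8$. With $x=\operatorname{tr}Q\,\omega_B-\operatorname{tr}Q\,\Gamma(\omega_A)$, this reads $\Delta\ge\lambda x-\lambda^2/8$. The choice $\lambda=4x$ gives Eq. (5). ∎

**Proof of Theorem 2.** Set $\gamma=\varepsilon/6$. We first reduce the outputs of the i.i.d. learner to a finite list. Let $\nu$ be its output distribution on the maximally mixed state of $k$ sites. For every state $\rho$,

$$\rho^{\otimes k}\le d^k(\mathbb 1/d)^{\otimes k},$$

so the outputs that meet the goal for $\rho$ have $\nu$-measure at least $1/(2d^k)$.

By a volume argument, the states on $\mathbb C^d$ have a $\gamma$-net in trace norm consisting of at most $(3/\gamma)^{d^2}$ states. Draw

$$T=\lfloor2d^{k+2}\log(3/\gamma)\rfloor+1$$

independent samples from $\nu$. The probability that some net point has no good output among them is at most $(3/\gamma)^{d^2}e^{-T/(2d^k)}<1$. We may therefore fix a list of $T$ outputs that contains a good one for every net point.

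(a) For every state $\rho$, comparison with a nearest net point shows that some listed $L$ satisfies

$$\operatorname{tr}L\rho\le\inf_{H\in\mathcal H}\operatorname{tr}H\rho+\alpha+2\gamma .$$

Apply Theorem 1 to the $T$ listed effects with accuracy $\gamma$, and output one with the smallest estimate. With probability at least $1-\delta$, its excess risk on $\rho_c$ is at most $\alpha+4\gamma\le\alpha+\varepsilon$.

(b) For every state $\rho$, some listed function is uniformly within $\alpha+\gamma$ of $W\mapsto\operatorname{tr}W\rho$. For each pair $p,p'$ in the list, choose a witness $W\in\mathcal W$ with

$$|p(W)-p'(W)|\ge\|p-p'\|_\infty-\gamma .$$

Apply Theorem 1 with accuracy $\gamma$ to these at most $T^2$ witnesses, obtaining estimates $y_W$. Following the minimum-distance method [22], output a listed $p$ that minimizes the largest value of $|p(W)-y_W|$ over the witnesses.

Suppose the estimates are accurate, and let $p^*$ be a listed function within $\alpha+\gamma$ of the expectation values of $\rho_c$. Then $p^*$ is within $\alpha+2\gamma$ of the estimates on all witnesses, and so is $p$. The witness for the pair $p,p^*$ gives $\|p-p^*\|_\infty\le2\alpha+5\gamma$. The error of $p$ is therefore at most $3\alpha+6\gamma=3\alpha+\varepsilon$.

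In both cases $\log M\le2\log T=O(k\log d+\log(1/\varepsilon))$, which gives the stated $N$. ∎

**Proof of Theorem 3.** For a pure state $\psi$, the input $\psi^{\otimes N}$ has $\operatorname{tr}\rho_c^2=1$. The estimate must then exceed $3/4$ with probability greater than $1/2$. By linearity, the same holds for the Haar average

$$\int\psi^{\otimes N}d\psi=\frac{P_N}{d_N},\qquad d_N=\binom{N+d-1}{N},$$

where $P_N$ is the projector onto the symmetric subspace of $N$ sites.

On this input, let $E_c$ be the effect of an outcome of positive probability. Since $P_N\le P_{N-1}\otimes\mathbb 1$, every unit vector $\phi$ satisfies

$$\langle\phi|\rho_c|\phi\rangle=\frac{\operatorname{tr}[(E_c\otimes|\phi\rangle\langle\phi|)P_N]/d_N}{\operatorname{tr}[E_cP_{N-1}]/d_{N-1}}\le\frac{d_{N-1}}{d_N}=\frac N{N+d-1}.$$

If $N\le d-1$, then $\operatorname{tr}\rho_c^2\le1/2$ for every outcome. The estimate is then wrong by more than $1/4$ with probability greater than $1/2$, a contradiction. ∎
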